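\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{observ}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}

\begin{document}
\title{The Price of Layering in Privacy Mechanism Design With Direct Access to the Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent observes useful data $Y$ and private data $X$, both on finite alphabets, and discloses $U$ so as to maximize $I(Y;U)$ subject to $I(X;U)\le\epsilon$. The mechanisms obtained from the extended functional representation lemmas and the separation technique are layered: they keep one perfectly private base and add a disclosure that depends on $\epsilon$. We determine how far layered designs can be improved when the base and the additions are arbitrary. The price of layering is the smallest utility loss, relative to the optimum at each budget, that one layered design can guarantee at all budgets.

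We characterize this price for every source, up to a bounded error that vanishes as the price grows. Over sources with $I(X;Y)\le R$, its supremum is $\ln R-\ln\ln R+o(1)$ nats as $R\to\infty$. For $n$ independent copies of a source with conditional information variance $V>0$, it is $\frac12\ln(8\pi Vn/e)-\ln\ln n+o(1)$. Designs whose base is a functional representation can attain the leading terms, but not the double-logarithmic savings.
\end{abstract}

\section{Introduction}

Let the random variable (RV) $Y$ be data that an agent wishes to share with a user, and let $X$ be correlated data that the agent wishes to protect. The agent sees both and discloses a RV $U$. The utility is $I(Y;U)$, the leakage is $I(X;U)$, and $h_\epsilon$ is the largest utility under a leakage budget $\epsilon$. Throughout, $X$ and $Y$ have finite alphabets and information is measured in nats.

In \cite{shkel}, the case $\epsilon=0$ is treated by disclosing a \emph{functional representation}, i.e., a RV $\bar U$ that is independent of $X$ and determines $Y$ together with $X$. In \cite{zos22,zos24}, positive budgets are handled by disclosing $(\bar U,W)$, where $W$ reveals $X$ with a suitable probability. In \cite{source}, Zamani, Oechtering and Skoglund introduce the separation technique: they write $X=(X_1,X_2)$ and let $W$ reveal only $X_2$. These designs share a base $\bar U$ that does not depend on $\epsilon$, and they differ in what is added to it. A common base is useful because published data cannot be withdrawn when the budget is later raised. This suggests asking how much a better addition, or a better base, can gain.

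The best functional representation falls short of $H(Y|X)$ by the excess functional information $\Psi$. In \cite{sfrl}, it is shown that $\Psi\le\ln(1+I(X;Y))+O(1)$. The constant is improved in \cite{layered}, and its asymptotically optimal value is found in \cite{li26}. In \cite{sw,fsw}, it is shown that $\Psi\sim\frac12\ln n$ for $n$ copies of a non-singular source. The sources with $\Psi=0$ are characterized in \cite{coban}. These works concern a single budget.

Refinement of an earlier release has been studied in other settings. Successive refinement of lossy descriptions \cite{equitz} costs at most half a bit per sample under squared error \cite{lastras}. In \cite{kouf}, the Laplace mechanism is relaxed gradually with no loss of accuracy. Sequential releases under information leakage constraints are studied in \cite{erdogdu,taylor}. We are not aware of earlier bounds on the cost of refinement for $h_\epsilon$.

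In the present work we show that this cost is unbounded, and we find its size. Let $\Pi$ be the smallest loss relative to $h_\epsilon$ that a layered design can guarantee for all $\epsilon$. For every source,
\[
\Psi-\ln(1+\Psi)-1\le\Pi\le\Psi ,
\]
and a formula with one auxiliary RV gives $\Pi$ up to an error that vanishes as $\Psi\to\infty$ (Theorem~\ref{th:all}). We evaluate this formula up to $o(1)$ for the worst source with large mutual information (Theorem~\ref{th:worst}) and for long blocks of any non-singular memoryless source (Theorem~\ref{th:iid}). Thus no choice of base and additions avoids, at all budgets, a loss of the size of the logarithmic term in \cite{source}. A double-logarithmic term can be saved, by a base that deliberately leaves $Y$ undetermined given $X$. In Section~\ref{sec:comp} we compare these limits with those of the earlier designs.

\section{System Model and Problem Formulation}

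Let $P_{XY}$ be a distribution on finite alphabets $\mathcal X\times\mathcal Y$ with positive marginals. We write $I=I(X;Y)$ and
\[
K=\ln\frac{P_{Y|X}(Y|X)}{P_Y(Y)}
\]
for the information density. Differential entropy is denoted by $\hd$, the digamma function by $\psi$, and Euler's constant by $\gamma=-\psi(1)$. We let $z^{\pm}=\max\{\pm z,0\}$.

A \emph{mechanism} is a RV $U$ with values in a standard Borel space, jointly distributed with $(X,Y)$. Some of our constructions generate $Y$ from $X$ and $U$. The agent then samples $U$ from the resulting kernel $P_{U|XY}$. For $0\le\epsilon\le I$, let
\begin{equation}
h_\epsilon=\sup_{P_{U|XY}:\,I(X;U)\le\epsilon}I(Y;U),\qquad
\Delta_\epsilon=H(Y|X)+\epsilon-h_\epsilon,\qquad \Psi=\Delta_0 .
\end{equation}
Thus $\Delta_\epsilon$ is the distance from the optimum to the upper bound $H(Y|X)+\epsilon$ of \cite{zos24}.

A \emph{layered design} is a family of mechanisms $(U_\epsilon)_{0\le\epsilon\le I}$ such that $I(X;U_\epsilon)\le\epsilon$ and $U_{\epsilon'}$ is a function of $U_\epsilon$ whenever $\epsilon'\le\epsilon$. We call $U_0$ its \emph{base}, and $r_\epsilon=h_\epsilon-I(Y;U_\epsilon)$ its \emph{regret} at budget $\epsilon$. The \emph{price of layering} is
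\begin{equation}
\Pi=\Pi(P_{XY})=\inf_{\text{layered designs}}\ \sup_{0\le\epsilon\le I}r_\epsilon .
\end{equation}
We express it through the function
\begin{equation}
\Lambda(t)=\inf\{I(X;U|Y):\ I(X;U)=0,\ H(Y|X,U)\le t\},\qquad t\ge0,
\end{equation}
which describes a section of the mutual information region of \cite{gw}.

\begin{remark}\normalfont
Our lower bounds on $\Pi$ use only that $U_0$ is a function of each $U_\epsilon$. They therefore also apply when the additions for different budgets are unrelated, as happens when the separation in \cite{source} is optimized for each $\epsilon$. They do not restrict a mechanism that is built from scratch for one known budget.
\end{remark}

\section{Main Results}

We first recall the Strong Functional Representation Lemma (SFRL) and a basic identity. We then give two ways to extend a mechanism, characterize $\Pi$, and evaluate the characterization.

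\begin{lemma}[SFRL {\cite[Theorem~1]{sfrl}}, converted to nats]\label{lem:sfrl}
For every RV $U$ with $I(X;U)<\infty$, there is a RV $Z$ independent of $X$ such that $U$ is a function of $(X,Z)$ and
\[
H(U|Z)\le I(X;U)+\ln(1+I(X;U))+4 .
\]
\end{lemma}

As in \cite{shkel,source}, the chain rule gives
\begin{equation}\label{key}
I(Y;U)=H(Y|X)+I(X;U)-\ell(U),\qquad \ell(U):=I(X;U|Y)+H(Y|X,U).
\end{equation}
Hence the regret of a mechanism with $I(X;U)\le\epsilon$ satisfies
\begin{equation}\label{regret}
h_\epsilon-I(Y;U)\ge\ell(U)-\Delta_\epsilon,\quad\text{with equality if } I(X;U)=\epsilon .
\end{equation}
The two parts of $\ell$ behave differently under further disclosure. The term $H(Y|X,U)$ can be removed later, whereas
\begin{equation}\label{mono}
\ell(U')\ge I(X;U'|Y)\ge I(X;U|Y)\quad\text{if $U$ is a function of $U'$.}
\end{equation}

The quantities $I(X;U)$, $I(X;U|Y)$ and $H(Y|X,U)$ are affine under time sharing with an independent, disclosed coin. Therefore $\Delta_\epsilon$ and $\Lambda(t)$ are convex. Since $\Delta_\epsilon\ge0$ and $\Delta_I=0$, the function $\Delta_\epsilon$ is nonincreasing. By \eqref{key},
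\begin{equation}\label{feas}
\Delta_\epsilon\le\ell(U)\quad\text{if } I(X;U)\le\epsilon\le I .
\end{equation}

\begin{observ}[Interpolation]
Let $U^{(0)},\dots,U^{(k)}$ be mechanisms, each a function of the next, with leakages $0=\epsilon_0\le\dots\le\epsilon_k$ and $\epsilon_k\ge I$. Then there is a layered design with $I(X;U_\epsilon)=\epsilon$ in which, for $\epsilon_j\le\epsilon<\epsilon_{j+1}$, $\ell(U_\epsilon)$ is a convex combination of $\ell(U^{(j)})$ and $\ell(U^{(j+1)})$. If $\epsilon_k=I$, then $\ell(U_I)=\ell(U^{(k)})$.
\end{observ}
\begin{proof}
Disclose an independent RV $Q$ that is uniform on $(0,1)$. For $\epsilon_j\le\epsilon<\epsilon_{j+1}$, disclose also $U^{(j+1)}$ if $Q\le(\epsilon-\epsilon_j)/(\epsilon_{j+1}-\epsilon_j)$, and $U^{(j)}$ otherwise. For $\epsilon=\epsilon_k$, disclose $(Q,U^{(k)})$.
\end{proof}

\begin{lemma}\label{lem:slow}
For $0\le\epsilon\le I$, we have $\Delta_\epsilon\ge\Psi-\ln(1+\epsilon)-4$. In particular, $\Psi\le\ln(1+I)+4$.
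\end{lemma}
\begin{proof}
Let $I(X;U)\le\epsilon$. Take $Z$ from Lemma~\ref{lem:sfrl}, conditionally independent of $Y$ given $(X,U)$. Since $H(Y|Z)\le H(U|Z)+H(Y|U)$, we get
\[
h_0\ge I(Y;Z)\ge I(Y;U)-\epsilon-\ln(1+\epsilon)-4 .
\]
Take the supremum over $U$. The second claim is the case $\epsilon=I$.
\end{proof}

The next two lemmas remove the term $H(Y|X,U)$. The first uses no additional leakage and increases $I(X;U|Y)$ by a logarithm. The second spends leakage to make this increase small. Both are proved in Appendix~A.

\begin{lemma}[Completion without leakage]\label{lem:free}
There is a nondecreasing function $\phi$, with $\phi(0)=0$, $\phi(t)<t$ for $t>0$, and $\phi(t)\le\ln(1+t)+1$, that has the following property. Every mechanism $U$ with $H(Y|X,U)\le t$ has an extension $U^+=(U,Z)$ with
\[
H(Y|X,U^+)=0,\qquad I(X;U^+)=I(X;U),\qquad I(X;U^+|Y)\le I(X;U|Y)+\phi(t).
\]
\end{lemma}

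\begin{lemma}[Completion with leakage]\label{lem:hash}
Let $M\ge2$ be an integer and let $g(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu$. Every mechanism $U$ with $H(Y|X,U)\le t$ has an extension $U'=(U,Z)$ with $H(Y|X,U')=0$ and
\begin{align*}
I(X;U')&\le I(X;U)+\ln M+2t+g(2t/\ln M),\\
I(X;U'|Y)&\le I(X;U|Y)+g(2t/\ln M).
\end{align*}
\end{lemma}

By \eqref{key}, $\Psi$ is the infimum of $\ell(U)$ over mechanisms independent of $X$. Lemma~\ref{lem:free} shows that this infimum can be restricted to functional representations, and more precisely that
\begin{equation}\label{sandwich}
\Psi-\phi(t)\le\Lambda(t)\le\Lambda(0)=\Psi .
\end{equation}
We first consider two budgets.

\begin{theorem}\label{th:two}
Let $0\le\epsilon_1<\epsilon_2\le I$. Let $U_1$ be a function of $U_2$, with $I(X;U_i)\le\epsilon_i$ and regrets $r_i=h_{\epsilon_i}-I(Y;U_i)$. Then
\begin{equation}\label{two}
r_2\ge\Delta_{\epsilon_1}-\Delta_{\epsilon_2}-\ln(r_1+2)-2 .
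\end{equation}
If $H(Y|X,U_1)=0$, which must hold when $r_1=0$, then $r_2\ge\Delta_{\epsilon_1}-\Delta_{\epsilon_2}$. Conversely, there are such pairs with $H(Y|X,U_1)=0$ and $(r_1,r_2)$ arbitrarily close to $(0,\Delta_{\epsilon_1}-\Delta_{\epsilon_2})$.
\end{theorem}
\begin{proof}
Let $s=I(X;U_1|Y)$ and $t=H(Y|X,U_1)$, and take $U_1^+$ from Lemma~\ref{lem:free}. By \eqref{feas}, $\Delta_{\epsilon_1}\le\ell(U_1^+)\le s+\phi(t)$. By \eqref{regret} and \eqref{mono}, $r_2\ge s-\Delta_{\epsilon_2}$. Hence
\[
r_2\ge\Delta_{\epsilon_1}-\Delta_{\epsilon_2}-\phi(t).
\]
The mechanism $U_1^+$ is feasible at budget $\epsilon_1$, so \eqref{key} gives
\[
r_1\ge\ell(U_1)-\ell(U_1^+)\ge t-\phi(t).
\]
Thus $r_1=0$ forces $t=0$. Using $\ln(1+t)\le(1+t)/2$, we also get $1+t\le2(r_1+2)$, and therefore $\phi(t)\le\ln(r_1+2)+2$. This proves both lower bounds.

For the converse, take a mechanism with regret at most $\eta$ at budget $\epsilon_1$, and let $U_1$ be its extension from Lemma~\ref{lem:free}. Then $\ell(U_1)\le\Delta_{\epsilon_1}+\eta$. The mechanism $(U_1,Y)$ has the same value of $\ell$ and leakage at least $I$. Time sharing between the two gives $U_2$ with leakage $\epsilon_2$ and $r_2\le\Delta_{\epsilon_1}-\Delta_{\epsilon_2}+\eta$.
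\end{proof}

Taking $\epsilon_1=0$ settles the case in which only the addition is changed.

\begin{corollary}\label{cor:frl}
Let $0\le\epsilon\le I$. Over all $U=(\bar U,W)$ with $I(X;U)\le\epsilon$, where $\bar U$ is a functional representation and $W$ is arbitrary, the supremum of $I(Y;U)$ is $h_0+\epsilon$.
\end{corollary}

We now allow an arbitrary base and consider all budgets together.

\begin{theorem}\label{th:all}
There is an absolute constant $C$ such that, for every $P_{XY}$ on finite alphabets,
\begin{equation}\label{all}
\Psi-\ln(1+\Psi)-1\ \le\ \Lambda(\Psi)\ \le\ \Pi\ \le\ \min\Big\{\Psi,\ \Lambda(\Psi)+C\,\frac{\ln^2(2+\Psi)}{2+\Psi}\Big\}.
\end{equation}
Furthermore, $\Pi=0$ if and only if $\Psi=0$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} The first inequality follows from \eqref{sandwich}. Consider a layered design, and let $s=I(X;U_0|Y)$ and $t=H(Y|X,U_0)$. Then $s\ge\Lambda(t)$. By \eqref{regret} and \eqref{mono},
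\begin{equation}\label{ends}
r_0=s+t-\Psi,\qquad r_\epsilon\ge s-\Delta_\epsilon .
\end{equation}
If $t\le\Psi$, then $r_I\ge s\ge\Lambda(\Psi)$. Suppose that $t>\Psi$. The function $u\mapsto\Lambda(u)+u$ is convex, and by \eqref{sandwich} it is smallest at $u=0$. It is therefore nondecreasing, and $r_0\ge\Lambda(t)+t-\Psi\ge\Lambda(\Psi)$. Hence $\Pi\ge\Lambda(\Psi)\ge\Psi-\phi(\Psi)$, which is positive if $\Psi>0$.

\emph{First upper bound.} Interpolate between a functional representation $\bar U$ and $(\bar U,Y)$. Every regret is at most $I(X;\bar U|Y)$, so $\Pi\le\Lambda(0)=\Psi$.

\emph{Second upper bound.} For $\Psi<20$ it follows from the first by choosing $C$ large. Let $\Psi\ge20$ and put
\[
t=\Psi-2\ln\Psi-5>0,\qquad M=\lceil e^{\Psi^2}\rceil,\qquad \eta=g(2/\Psi).
\]
Let $U^{(0)}$ be any mechanism that is feasible for $\Lambda(t)$, and let $s=I(X;U^{(0)}|Y)$. Let $U^{(1)}$ be its extension from Lemma~\ref{lem:hash}, and let $U^{(2)}=(U^{(1)},Y)$. Since $g$ is increasing and $2t/\ln M\le2/\Psi$,
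\[
\ell(U^{(0)})\le s+t,\qquad \ell(U^{(1)})=\ell(U^{(2)})\le s+\eta .
\]
The leakage of $U^{(2)}$ is at least $I$. The leakage $\epsilon_1$ of $U^{(1)}$ satisfies
\[
1+\epsilon_1\le\Psi^2+2\Psi+2+\eta\le e\Psi^2 .
\]

Interpolate between these three mechanisms. For $\epsilon<\epsilon_1$, Lemma~\ref{lem:slow} gives $\Delta_\epsilon\ge t$, so $r_\epsilon\le s+\max\{t,\eta\}-t\le s+\eta$. For $\epsilon\ge\epsilon_1$, we have $r_\epsilon\le\ell(U_\epsilon)\le s+\eta$. Thus $\Pi\le\Lambda(t)+\eta$. Finally, convexity and \eqref{sandwich} give
\[
\Lambda(t)-\Lambda(\Psi)\le\frac{\Psi-t}{\Psi}\big(\Lambda(0)-\Lambda(\Psi)\big)\le\frac{(2\ln\Psi+5)(\ln(1+\Psi)+1)}{\Psi},
\]
and $\eta=O(\ln\Psi/\Psi)$.
\end{proof}

It remains to evaluate $\Lambda(t)$ for large $t$. The next two lemmas compare it with the entropy of a smoothed information density. They are proved in Appendix~B.

\begin{lemma}\label{lem:up}
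For every $t>1$, there is a real RV $N_t$, independent of $(X,Y)$ and with $\E N_t^2\le9t^2$, such that
\[
\Lambda(t)\le\hd(K+N_t|Y)-\ln(et)+t^{-2}.
\]
\end{lemma}

\begin{lemma}\label{lem:low}
Let $\tilde K=K+\xi$, where $\xi$ is independent of $(X,Y)$ and uniform on $[0,w]$, $w>0$. Let $f(\cdot|y)$ be the density of $\tilde K$ given $Y=y$. Suppose that $0\le L\le\hd(\tilde K|Y)$. For $t\ge0$, put
\[
\nu=\E\big(L+\ln f(\tilde K|Y)\big)^+,\qquad b=w+\nu+2+2\ln(3+L+t+w).
\]
Then
\[
\Lambda(t)\ge L-1-2\ln\big(\sqrt{t+b}+\sqrt b\big).
\]
\end{lemma}

When $b=o(t)$, the last bound is $L-\ln(et)-o(1)$, which has the same form as Lemma~\ref{lem:up}. We also use the following maximum entropy bound. If $\E Z^+\le a$ and $\E Z^-\le b$ with $a,b>0$, then
\begin{equation}\label{maxent}
\hd(Z)\le1+2\ln(\sqrt a+\sqrt b).
\end{equation}
To see this, bound $\hd(Z)$ by the cross entropy with the density $(u+v)^{-1}e^{-z^+/u-z^-/v}$, where $u=a+\sqrt{ab}$ and $v=b+\sqrt{ab}$.

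\begin{theorem}\label{th:worst}
As $R\to\infty$,
\[
\sup_{P_{XY}:\ I(X;Y)\le R}\Pi(P_{XY})=\ln R-\ln\ln R+o(1),
\]
where the supremum is over all finite alphabets. The value is attained up to $o(1)$ when $Y$ is a uniform binary string and $X$ is a prefix of $Y$ whose length is a suitable truncated geometric RV.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $I\le R$ and $t=\ln R-\ln\ln R$. If $\Psi\le t$, then $\Pi\le t$. Otherwise Theorem~\ref{th:all} gives $\Pi\le\Lambda(t)+o(1)$, uniformly in the source. We have $\E K^-\le\E e^{-K}\le1$, so $\E K^+\le R+1$. Also $\E|N_t|\le3t$. Lemma~\ref{lem:up} and \eqref{maxent} give
\[
\Lambda(t)\le2\ln\big(\sqrt{R+4t}+\sqrt{4t}\big)-\ln t+t^{-2}=\ln R-\ln\ln R+o(1).
\]

\emph{Lower bound.} The example is in the spirit of those used for the tightness of the SFRL in \cite{bg,sfrl}. Let $G$ be geometric on $\{0,1,\dots\}$ with mean $\mu=R/\ln2$. Then $H(G)=g(\mu)>\ln(e\mu)$, and every value of $G$ has probability below $1/\mu$. Choose $m$ so large that $G'=\min\{G,m\}$ also has entropy above $\ln(e\mu)$ and probabilities below $1/\mu$.

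Let $Y$ be uniform on $\{0,1\}^m$ and independent of $G'$, and let $X$ be the string of its first $G'$ bits. Then $K=G'\ln2$ is independent of $Y$, and $I\le R$. With $w=\ln2$,
\[
\hd(\tilde K|Y)=H(G')+\ln\ln2\ge\ln(eR),\qquad f\le1/R .
\]
Apply Lemma~\ref{lem:low} with $L=\ln(eR)$ and $t=\ln(1+R)+4$. Here $\nu\le1$ and $b=O(\ln\ln R)$. By Lemma~\ref{lem:slow}, $\Psi\le t$. Hence
\[
\Pi\ge\Lambda(\Psi)\ge\Lambda(t)\ge\ln R-\ln\ln R-o(1).\qedhere
\]
\end{proof}

Unbounded regret also occurs for ordinary memoryless sources. Let
\[
V=\E\,\mathrm{Var}(K|Y)
\]
be the conditional information variance of $P_{XY}$. The condition $V>0$ is the non-singularity condition of \cite{sw,fsw}. It holds, for example, whenever $X$ and $Y$ are dependent and $P_{XY}$ has full support.

\begin{theorem}\label{th:iid}
Let $P_{XY}$ be a fixed distribution on finite alphabets. If $V>0$, then, as $n\to\infty$,
\[
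\Pi(P_{XY}^{\,n})=\frac12\ln\frac{8\pi Vn}{e}-\ln\ln n+o(1).
\]
If $V=0$, then $\Pi(P_{XY}^{\,n})$ is bounded by an absolute constant.
\end{theorem}
\begin{proof}
A subscript $n$ refers to the source $P_{XY}^{\,n}$. Lemma~\ref{lem:up}, the Gaussian entropy bound and Jensen's inequality give
\begin{equation}\label{gauss}
\Lambda_n(t)\le\tfrac12\ln\big(2\pi e(nV+9t^2)\big)-\ln(et)+t^{-2}.
\end{equation}
If $V=0$, the claim follows from $\Pi\le\Psi_n\le\Lambda_n(2)+\phi(2)$.

Let $V>0$. In Appendix~C we show that Lemma~\ref{lem:low} applies with $w=\ln\ln n$, $L=\frac12\ln(2\pi eVn)-o(1)$ and $\nu=O(1)$. For any sequence $t_n=\Theta(\ln n)$ we then have $b=O(\ln\ln n)$. Together with \eqref{gauss}, this gives
\begin{equation}\label{lamn}
\Lambda_n(t_n)=\tfrac12\ln(2\pi eVn)-\ln(et_n)+o(1).
\end{equation}
Taking $t_n=\ln n$ and using \eqref{sandwich}, we recover $\Psi_n\sim\frac12\ln n$. We may therefore take $t_n=\Psi_n$ in \eqref{lamn}. By Theorem~\ref{th:all},
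\[
\Pi(P_{XY}^{\,n})=\Lambda_n(\Psi_n)+o(1)=\tfrac12\ln(2\pi eVn)-\ln\big(\tfrac e2\ln n\big)+o(1),
\]
which is the stated expression.
\end{proof}

\section{Comparison}\label{sec:comp}

We compare three increasingly general classes of designs on $n$ copies of a source with $V>0$. Here $I$ denotes the mutual information of one copy. As an example, let $X$ and $Y$ be uniform bits that differ with probability $p\in(0,\frac12)$, so that $V=p(1-p)\ln^2\frac{1-p}{p}$.

\textbf{Scenario 1}: The addition is generated from the private data alone. That is, $U=(\bar U,W)$, where $\bar U$ is independent of $(X^n,W)$ and $W-X^n-Y^n$ is a Markov chain. This covers every separation in \cite{source}. Let $\kappa=\sup I(W;Y)/I(W;X)$ over Markov chains $W-X-Y$ with $I(W;X)>0$. This strong data processing constant is the same for $n$ copies as for one \cite{agkn}. Since $I(X^n;U)=I(X^n;W)$, relations \eqref{key} and \eqref{mono} give
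\[
I(Y^n;U)\le nH(Y|X)+I(Y^n;W)\le nH(Y|X)+\kappa\epsilon .
\]
The regret at $\epsilon=nI$ is thus at least $(1-\kappa)nI$. In the binary example $\kappa=(1-2p)^2$, so the regret grows linearly in $n$.

\textbf{Scenario 2}: The base is a functional representation and the addition is arbitrary. By Corollary~\ref{cor:frl} and the proof of Theorem~\ref{th:all}, the best guarantee is exactly $\Psi_n$. It is approached by revealing $Y^n$, rather than a part of $X^n$, with a suitable probability. We have
\begin{equation}\label{psin}
\Psi_n=\tfrac12\ln n+O(1).
\end{equation}
The upper bound follows from \eqref{sandwich} and \eqref{gauss} with $t=2$. For the lower bound, \cite[Theorem~III.1 and Lemma~IV.1]{fsw} give $\Psi_n\ge\hd(K_n-S|Y^n)-1$, where $S$ is an independent unit exponential RV. The conditional density of $K_n-S$ is always at most $1$. By the Berry--Esseen theorem, it is $O(n^{-1/2})$ on the typical set of Appendix~C.

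\textbf{Scenario 3}: The base and the additions are arbitrary. By Theorem~\ref{th:iid} and \eqref{psin}, the best guarantee improves on Scenario~2 by $\ln\ln n+O(1)$.

The lower bound in this scenario already holds for the two budgets $0$ and $n\delta$, for any fixed $\delta\in(0,I]$. Indeed, let $U$ be a Slepian--Wolf bin index of $Y^n$ with rate $H(Y|X)+\delta/2$ and exponentially small error probability \cite{ck}. By Fano's inequality $\ell(U)\to0$, and by \eqref{key} the leakage is at most $n\delta$ for large $n$. Thus $\Delta_{n\delta}\to0$, and \eqref{ends} gives $r_{n\delta}\ge s-o(1)$ in place of $r_I\ge s$. Moreover, \eqref{two} and \eqref{psin} show that a design with bounded regret at budget $n\delta$ has regret $\Omega(\sqrt n)$ at budget $0$.

\section{Conclusion}

For finite alphabets, one layered design can be arbitrarily close to optimal at all budgets only when $h_0=H(Y|X)$. The obstacle is that $I(X;U|Y)$ cannot decrease under further disclosure. With a functional representation as base, the best utility is $h_0+\epsilon$ and the best guarantee on the regret is $\Psi$. With an arbitrary base, the best guarantee is $\Lambda(\Psi)$ up to an error that vanishes as $\Psi$ grows. For the worst source and for non-singular memoryless sources, this saves a double-logarithmic term and no more.

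\section*{Appendix A}

In both proofs, let $X'=(X,U)$. For any $Z$, the chain rule gives
\begin{equation}\label{chain}
I(X;U,Z)\le I(X;U)+I(X';Z),\qquad I(X;U,Z|Y)\le I(X;U|Y)+I(X';Z|Y).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:free}:}
We use the exponential functional representation of \cite{sfrl}. The idea of testing the variable attached to the selected symbol comes from watermark detection \cite{aaronson}.

Let $Z=(Z_y)_{y\in\mathcal Y}$ be i.i.d.\ unit exponential RVs, independent of $X'$, and let $Y=\arg\min_yZ_y/P(y|X')$. Then $(X',Y)$ has the required law and $H(Y|X',Z)=0$. The minimum $Z_Y/P(Y|X')$ is unit exponential, so $-\E\ln Z_Y=H(Y|X')+\gamma$.

For $0<\theta\le1$ and each fixed $y$, we have $\E Z_y^{\theta-1}=\Gamma(\theta)$. The Donsker--Varadhan inequality therefore gives
\[
I(Y;Z)\ge(1-\theta)\big(H(Y|X')+\gamma\big)-\ln\Gamma(\theta).
\]
Since $I(X';Z|Y)=H(Y|X')-I(Y;Z)$ and $H(Y|X')\le t$,
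\[
I(X';Z|Y)\le\phi(t):=\inf_{0<\theta\le1}\big\{\theta t-(1-\theta)\gamma+\ln\Gamma(\theta)\big\}.
\]
The function $\phi$ is nondecreasing. At $\theta=1$, the expression in braces has value $t$ and derivative $t$, and it is convex in $\theta$. Hence $\phi(0)=0$, and $\phi(t)<t$ for $t>0$. Taking $\theta=1/(1+t)$ and using $\Gamma(\theta)\le1/\theta$ gives $\phi(t)\le\ln(1+t)+1$. The lemma follows from \eqref{chain} and the independence of $Z$ and $X'$. \qed

\subsection*{Proof of Lemma~\ref{lem:hash}:}
We use incremental hashing, as in interactive Slepian--Wolf coding \cite{tvw}. No interaction is needed, because the agent knows $X'$.

Given $X'$, order $\mathcal Y$ by decreasing $P(y|X')$, with a fixed rule for ties. Let $\rho$ be the rank of $Y$. Since $\rho\le1/P(Y|X')$, we have $\E\ln\rho\le t$.

Let $\mathbf C=(C_y)_{y\in\mathcal Y}$ be independent infinite strings of i.i.d.\ uniform symbols from $\{1,\dots,M\}$, independent of $(X',Y)$. Let $\tau\ge1$ be the smallest length at which the prefix of $C_Y$ differs from the prefix of $C_y$ for every $y$ ranked before $Y$. Let $Z$ consist of $\mathbf C$, $\tau$, and the first $\tau$ symbols of $C_Y$. Then $Y$ is the first symbol in the order whose string has this prefix, so $H(Y|X',Z)=0$. Moreover,
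\begin{equation}\label{hashinfo}
I(X';Z|Y)\le H(\tau),\qquad I(X';Z)\le H(\tau)+\E[\tau]\ln M .
\end{equation}

By the union bound,
\[
\E[\tau-1\mid X',Y]\le\sum_{k\ge1}\min\{1,(\rho-1)M^{-k}\}.
\]
If $\rho\le M$, the sum is at most $(\rho-1)/(M-1)\le\ln\rho/\ln M$, by concavity of the logarithm. Otherwise write $\rho=uM^j$, with an integer $j\ge1$ and $1\le u\le M$. The sum is then at most
\[
j+\frac{u}{M-1}\le j+\frac{\ln u}{\ln M}+1\le\frac{2\ln\rho}{\ln M}.
\]
Hence $\E[\tau-1]\le2t/\ln M$. The geometric law maximizes entropy for a given mean, so $H(\tau)\le g(2t/\ln M)$. Now apply \eqref{hashinfo} and \eqref{chain}. \qed

\section*{Appendix B}

\subsection*{Proof of Lemma~\ref{lem:up}:}
The mechanism is the shared randomness of the Poisson private representation, which was introduced in \cite{ppr} to compress differentially private mechanisms. We bound its two terms in \eqref{key}.

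Put $\theta=1/t$, $\alpha=1-\theta$, and $\lambda(x,y)=P(y|x)/P(y)$. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process, let the $Y_i$ be i.i.d.\ with law $P_Y$, and let the $E_i$ be i.i.d.\ unit exponential. These sequences and $X$ are independent. Disclose $U=(T_i,Y_i)_{i\ge1}$ and keep the $E_i$ hidden. Ignoring indices with $\lambda(X,Y_i)=0$, let
\[
S_i=\frac{\Gamma(\theta)\,T_iE_i^{\alpha}}{\lambda(X,Y_i)},\qquad J=\arg\min_iS_i,\qquad Y=Y_J .
\]
Given $X=x$, the mapping theorem shows that the points $(S_i,E_i,Y_i)$ form a Poisson process with intensity
\[
ds\cdot\frac{v^{\theta-1}e^{-v}}{\Gamma(\theta)}\,dv\cdot P(y|x).
\]
Hence $J$ is almost surely well defined. Given $X=x$, the RVs $S_J$, $E_J$ and $Y$ are independent, with laws $\mathrm{Exp}(1)$, $\mathrm{Gamma}(\theta)$ and $P_{Y|X=x}$. So $(X,Y)$ has the required law, $I(X;U)=0$, and
\[
\ln T_J=K+N_t-\ln\Gamma(\theta),\qquad N_t:=\ln S_J-\alpha\ln E_J,
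\]
where $N_t$ is independent of $(X,Y)$.

From $\psi(\theta)=\psi(1+\theta)-t$ we get $\gamma\le-\psi(\theta)\le t+\gamma$. Thus $\E N_t=-\gamma-\alpha\psi(\theta)$ lies in $[-\gamma,t]$. Also $\mathrm{Var}(N_t)=\pi^2/6+\alpha^2\psi'(\theta)\le t^2+\pi^2/3$. Therefore $\E N_t^2\le9t^2$.

Given $(X,U)$, let $(p_i)$ be the probability vector proportional to $(\lambda(X,Y_i)/T_i)^{1/\alpha}$. These weights are almost surely summable, since $1/\alpha>1$. The index $J$ minimizes $E_i/p_i$. It therefore has conditional law $(p_i)$, and $E_J/p_J$ is unit exponential. Consequently,
\begin{equation}\label{equiv}
H(Y|X,U)\le H(J|X,U)=\E\ln(E_J/p_J)-\E\ln E_J=-\gamma-\psi(\theta)\le t .
\end{equation}

Next, let $q(\cdot|y)$ be the density of $T_J$ given $Y=y$. By Campbell's formula, $\Sigma=\sum_iq(T_i|Y_i)$ has mean $1$. The numbers $q(T_i|Y_i)/\Sigma$ form a probability vector that depends only on $U$. The cross entropy bound and Jensen's inequality give
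\begin{align}
H(J|U)&\le\hd(T_J|Y)+\E\ln\Sigma\le\hd(\ln T_J|Y)+\E\ln T_J\nonumber\\
&=\hd(K+N_t|Y)+I-\gamma-\alpha\psi(\theta)-\ln\Gamma(\theta).\label{index}
\end{align}
Since $U$ is independent of $X$ and $Y$ is a function of $(J,U)$,
\[
I(X;U|Y)=I(X;Y|U)-I\le H(J|U)-H(J|X,U)-I .
\]
By \eqref{equiv} and \eqref{index}, this is at most $\hd(K+N_t|Y)+\theta\psi(\theta)-\ln\Gamma(\theta)$. Finally,
\[
\theta\psi(\theta)-\ln\Gamma(\theta)=-\ln(et)+\int_0^\theta u\,\psi'(1+u)\,du\le-\ln(et)+\theta^2,
\]
because $\psi'(1+u)\le\pi^2/6$. \qed

\subsection*{Proof of Lemma~\ref{lem:low}:}
For $t=0$, bounds in terms of the entropy of the information density appear in \cite{sfrl,fsw}. Here we regard $-\ln P(Y|U)$ as an estimate of $K$, and we show that its error, after a shift by $L$, is nearly one-sided.

Let $U$ be feasible for $\Lambda(t)$, take $\xi$ independent of $(X,Y,U)$, and put $s=I(X;U|Y)$. If $s>L$, the required bound holds because $b\ge1$. So let $s\le L$, and define
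\[
F=-\ln P(Y|U),\qquad A=\ln\frac{P(X|Y,U)}{P(X|Y)},\qquad B=-\ln P(Y|X,U).
\]
Then $\E A=s$, $B\ge0$ and $\E B\le t$. Since $U$ is independent of $X$, Bayes' rule gives $F-K=A+B$. From $\E e^{-A}\le1$ we get $\E|A|\le s+2$, and hence
\[
\E|F-\tilde K|\le L+2+t+w .
\]

Let $q(z)=\frac12(1+|z|)^{-2}$, which is a probability density. Let $\E'$ denote expectation when $(Y,U,\xi)$ keeps its law and $X$ is redrawn from $P_{X|Y}$. Under this law, $\tilde K$ has density $f(\cdot|Y)$ given $(Y,U)$, while $F$ is a function of $(Y,U)$. A change of measure gives
\begin{equation}\label{com}
\E\Big[e^{-A}\,\frac{q(F-\tilde K)}{f(\tilde K|Y)}\Big]\le\E'\Big[\frac{q(F-\tilde K)}{f(\tilde K|Y)}\Big]\le1 .
\end{equation}
Omitting the arguments of $f$ and $q$, write
\[
L-A=(L+\ln f)+(-\ln q)+(\ln q-\ln f-A).
\]
The positive part of the first term has mean $\nu$. The second term is nonnegative, and by Jensen's inequality its mean is at most $\ln2+2\ln(3+L+t+w)$. The positive part of the third has mean at most $1$, by \eqref{com} and $z^+\le e^z$. Thus $\E(L-A)^+\le b-w$.

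Now let $Z=F-\tilde K-L=A+B-\xi-L$. We have $Z^-\le(L-A)^++w$, so $\E Z^-\le b$. Also $\E Z\le s+t-L\le t$, so $\E Z^+\le t+b$. By data processing and \eqref{maxent},
\[
s\ge I(\tilde K;F|Y)\ge\hd(\tilde K|Y)-\hd(Z)\ge L-1-2\ln\big(\sqrt{t+b}+\sqrt b\big).
\]
Taking the infimum over $U$ completes the proof. \qed

\section*{Appendix C}

\subsection*{The parameters of Lemma~\ref{lem:low} for memoryless sources:}
Let $V>0$ and $w=\ln\ln n$, with $n$ large. Given $Y^n=y$, the RV $K_n$ is a sum of independent, uniformly bounded RVs. Let $m_y$ and $\sigma_y^2$ be its mean and variance, and let
\[
\mathcal T_n=\{y:\ |\sigma_y^2-nV|\le n^{2/3}\}.
\]
By Chebyshev's inequality, $\Pr\{Y^n\notin\mathcal T_n\}=O(n^{-1/3})$.

For $y\in\mathcal T_n$, the conditional density of $(\tilde K_n-m_y)/\sigma_y$ is
\[
p_y(z)=\frac{\sigma_y}{w}\Pr\Big\{z-\frac w{\sigma_y}\le\frac{K_n-m_y}{\sigma_y}\le z\ \Big|\ Y^n=y\Big\}.
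\]
Let $\varphi$ be the standard normal density. The Berry--Esseen theorem gives
\[
\sup_z|p_y(z)-\varphi(z)|=O(1/w+w/\sqrt n)\to0,
\]
uniformly on $\mathcal T_n$. Since $\|p_y-\varphi\|_1=2\int(\varphi-p_y)^+$, the convergence is also uniform in $L^1$.

Fix $\zeta>0$. For large $n$ we have $p_y\le\varphi+\zeta$, and $\ln(\varphi+\zeta)$ is bounded. Hence, uniformly on $\mathcal T_n$,
\[
-\int p_y\ln p_y\ge-\int p_y\ln(\varphi+\zeta)=-\int\varphi\ln(\varphi+\zeta)+o(1).
\]
Letting $\zeta\downarrow0$ gives $\hd(\tilde K_n|Y^n=y)\ge\frac12\ln(2\pi eVn)-o(1)$, uniformly on $\mathcal T_n$.

For $y\notin\mathcal T_n$ we have $f(\cdot|y)\le1/w\le1$, so the conditional entropy is nonnegative. Since $n^{-1/3}\ln n\to0$, we can choose
\[
L=\tfrac12\ln(2\pi eVn)-o(1)\le\hd(\tilde K_n|Y^n).
\]
Finally, on $\mathcal T_n$ we have $f(\cdot|y)\le1/\sigma_y$ for large $n$, so $L+\ln f$ is bounded above by a constant. Outside $\mathcal T_n$ it is at most $L$. Therefore $\nu\le O(1)+L\Pr\{Y^n\notin\mathcal T_n\}=O(1)$. \qed

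\end{document}
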